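# Stability and the Limits of Error Estimation for Relative Entropy Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately the generalization error of relative entropy regularization (the Gibbs algorithm) can be estimated from its training set in the worst case. For a loss in $[0,1]$, $m$ examples, regularization parameter $\lambda$ and confidence $1-\delta$, put $\beta=\tanh(1/(4\lambda m))$ and $\epsilon=\sqrt{\ln(1/\delta)/(2m)}$. We construct one base class and one prior for which no estimator has distribution-free accuracy better than $(1-o(1))(\beta/2+\epsilon)$. This holds for every sequence of values of $\lambda$, provided that $\delta\to0$ and $\ln(1/\delta)=o(m)$. Under the same conditions, the empirical error plus $\beta/2$ attains this accuracy for every class and prior. Since $\beta$ is the worst-case uniform stability of the algorithm, stability determines the optimal accuracy, including its constant. We also give nearly matching finite-sample bounds at each value of the empirical error when $\delta$ is polynomially small, and an example whose hypothesis stability has the order of its uniform stability over a range of sample sizes.

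## 1. Introduction

A stability bound on the generalization error uses only one number from the training set, the empirical error. Cross-validation and PAC-Bayesian bounds use much more, so one may expect them to give better guarantees. To find out how far a stability bound can be improved, we must therefore compare it with everything that can be computed from the data.

We make this comparison for regularization by the relative entropy, one of the two families of regularizers studied by Bousquet and Elisseeff (2002). For a loss in $[0,1]$, write

$$\tau=\frac1{\lambda m},\qquad \beta=\tanh\frac\tau4,\qquad \epsilon=\sqrt{\frac{\ln(1/\delta)}{2m}}. \tag{1}$$

Their Theorems 12 and 24 bound the risk $R$ by $R_{emp}+2\tau+(4m\tau+1)\epsilon$ with probability $1-\delta$. We show that, when $\delta\to0$ and $\ln(1/\delta)=o(m)$, the best possible statement is

$$R_{emp}-\epsilon\;\le\;R\;\le\;R_{emp}+\beta+\epsilon, \tag{2}$$

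up to terms that are $o(\beta+\epsilon)$. This interval is valid for every base class and prior. For one fixed class and prior, no distribution-free confidence interval has an asymptotically smaller maximal length, however it is computed.

The lower bounds come from a situation in which the algorithm puts its weight on hypotheses with a low training error, and the sample cannot reveal whether they are good or merely lucky. The matching upper bound rests on the observation that the normalizing constant of the algorithm dominates the image of an explicit function under a resampling operator.

After reviewing earlier work and collecting our tools (Section 2), we define the optimal accuracy and state the main theorem (Section 3). Section 4 proves the upper bounds. Section 5 proves the lower bounds, and also treats, for this algorithm, the question of Bousquet and Elisseeff about the hypothesis stability of regularization methods.

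### Previous work

For general algorithms with uniform stability $\gamma$, the bound of Bousquet and Elisseeff was improved by Feldman and Vondrák (2019) and Bousquet et al. (2020). Nguyen-Cung and Nguyen (2026) reached the order $\gamma\ln(1/\delta)+\epsilon$. Liu and Lu (2020) and Dewasurendra (2026) gave lower bounds for the empirical error of algorithms designed for that purpose.

For the Gibbs algorithm, the expectation of $R-R_{emp}$ was studied by Xu and Raginsky (2017) and Aminian et al. (2021). High-probability bounds of order $\tau+\epsilon$, up to logarithmic terms, follow from Lever et al. (2013) and Rivasplata et al. (2020), and Maurer (2024) obtained this order without such terms. The algorithm is also the exponential mechanism of McSherry and Talwar (2007), so the generalization theorems of differential privacy apply with privacy parameter $2\tau$ (Dwork et al., 2015; Jung et al., 2020). The *order* of the upper bound in (2) is thus known. To our knowledge, its constants and its optimality among all estimators are new.

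Kearns and Ron (1999) and Nachum et al. (2025) proved lower bounds for cross-validation. Closest in aim to our work, Gastpar et al. (2024) showed that in overparameterized settings no bound computed from the sample can be uniformly tight for certain algorithms. We determine the exact asymptotic size of this obstruction for a stable algorithm, at every level of regularization.

Our examples are binomial versions of the random energy model of Derrida (1981). The lower bounds use Le Cam's comparison of two mixtures, and one of them uses a truncated second moment, as in sparse signal detection (Ingster, 1997). The products in Lemma 7 have the form used in betting-based confidence intervals (Waudby-Smith and Ramdas, 2024).

## 2. Preliminaries

### 2.1 Notations

A training set $S=(z_1,\dots,z_m)$ is drawn i.i.d. from a distribution $D$. The base hypotheses are indexed by $\theta\in\Theta$, with prior $\pi$ and measurable loss $r(\theta,z)\in[0,1]$. Put

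$$p_\theta=\mathbb E_z[r(\theta,z)],\qquad q_\theta=\frac1m\sum_{i=1}^m r(\theta,z_i).$$

The algorithm minimizes $\int q_\theta\,dG+\lambda\,\mathrm{KL}(G,\pi)$ over distributions $G$ on $\Theta$. Its output is

$$G_S(d\theta)=\frac{e^{-\tau mq_\theta}}{Z(S)}\,\pi(d\theta),\qquad Z(S)=\int e^{-\tau mq_\theta}\,d\pi .$$

We write $\langle\cdot\rangle$ for the average under $G_S$. The loss of the output at $z$ is $\ell(G_S,z)=\langle r(\theta,z)\rangle$, so that $R=\langle p_\theta\rangle$ and $R_{emp}=\langle q_\theta\rangle$. The set $S^{\setminus i}$ is $S$ without $z_i$. As in Bousquet and Elisseeff (2002, Eq. 20), $\tau$ is unchanged when a point is removed.

Besides (1), we use $\kappa=e^{-\tau}$ and the map

$$\phi_t(p)=\frac{pe^{-t}}{1-p+pe^{-t}},$$

which multiplies the odds of $p$ by $e^{-t}$. Its inverse is $\phi_{-t}$. Differentiation shows that

$$\max_{0\le p\le1}\big(p-\phi_\tau(p)\big)=\beta,\quad\text{attained at } p=\frac{1+\beta}2. \tag{3}$$

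Let $\mathrm{kl}(q,x)$ be the relative entropy between Bernoulli laws. Let $q^-(q,c)$ and $q^+(q,c)$ be the smallest and largest $x$ with $\mathrm{kl}(q,x)\le c$, with the convention $q^+(q,c)=1$ for $q\ge1$. Finally, put

$$U(q,c)=\phi_{-\tau}\big(q^+(q,c)\big).$$

The function $U(\cdot,c)$ is concave and nondecreasing, because $\mathrm{kl}$ is jointly convex and $\phi_{-\tau}$ is concave and increasing.

### 2.2 Main Tools

We need some standard facts about the binomial probabilities $b_x(k)=\binom mk x^k(1-x)^{m-k}$.

**Lemma 1** *Let $q=k/m$. Then $b_x(k)=b_q(k)e^{-m\,\mathrm{kl}(q,x)}$ and $b_q(k)\ge(2m)^{-1/2}$. If $0<k<m$ and $x=\phi_{-\sigma}(q)$, then*

$$b_x(k+t)=b_x(k)\,e^{\sigma t}g(t),\qquad\text{where } g(t)=\frac{b_q(k+t)}{b_q(k)}\le1. \tag{4}$$

*If $q$ stays in a compact subinterval of $(0,1)$, then $b_q(k)=O(m^{-1/2})$, and $g(t)\to1$ uniformly on any range $0\le t\le o(\sqrt m)$.*

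**Proof** The identities follow from the definitions, and the bounds on $b_q(k)$ are Stirling's (see Cover and Thomas, 2006, Lemma 17.5.1). We have $g\le1$ because $k$ is the mode of $b_q$. The last claim follows from $g(t+1)/g(t)=1-O((t+1)/m)$. ■

For $\rho\in[0,1]$, form $S'$ by keeping each $z_i$ with probability $\rho$ and otherwise redrawing it from $D$, independently for each $i$. Put $T_\rho F(S)=\mathbb E[F(S')\mid S]$. Our second tool is an elementary property of this operator.

**Lemma 2** *If $F\ge0$ is bounded, $Z>0$ and $T_\rho F\le Z$, then $\mathbb E_S[F/Z]\le1$.*

**Proof** The operator $V=T_{\sqrt\rho}$ is self-adjoint on $L^2(D^m)$, and $V^2=T_\rho$. Let $H=F+c$ with $c>0$. Jensen's inequality gives $1/V(VH)\le V(1/VH)$, so

$$\mathbb E_S\frac{F}{Z+c}\le\mathbb E_S\frac{H}{V(VH)}\le\mathbb E_S\Big[H\,V\Big(\frac1{VH}\Big)\Big]=\mathbb E_S\frac{VH}{VH}=1 .$$

Now let $c$ decrease to $0$. ■

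## 3. Defining the Accuracy of an Error Estimate

The procedures below may depend on $m$, $\lambda$, $\delta$, the base class and the prior, and may rerun the algorithm as often as they like. Only $D$ is unknown to them. Our proofs are unchanged if they also use an independent random seed.

**Definition 3 (Valid Interval)** *Two functions $B_-(S)$ and $B_+(S)$ form a $\delta$-valid interval if $\mathbb P_S[B_-\le R\le B_+]\ge1-\delta$ for every $D$. We then call $B_+$ a $\delta$-valid upper bound.*

**Definition 4 (Accuracy)** *An estimator $\hat R(S)$ has accuracy $w$ if $[\hat R-w,\hat R+w]$ is $\delta$-valid. The optimal accuracy $w^*$ is the infimum of such $w$ over all estimators.*

All our lower bounds concern the following class and prior, which do not depend on $m$, $\lambda$ or $\delta$.

**Example 1 (The coordinate model)** *The inputs are nonempty finite binary strings and the labels are in $\{0,1\}$. The prior is uniform on $\Theta=(0,1]$. On a string of length $N$, the hypothesis $\theta$ predicts $x_{\lceil N\theta\rceil}$, and $r$ is the zero-one loss.*

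*Given error rates $v_1,\dots,v_N$, draw $y$ uniformly, and let each $x_j$ independently differ from $y$ with probability $v_j$. If coordinate $j$ makes $L_j$ errors on $S$, its weight $G_j$ and the errors of the algorithm are*

$$G_j=\frac{e^{-\tau L_j}}{\sum_l e^{-\tau L_l}},\qquad R=\sum_jG_jv_j,\qquad R_{emp}=\frac1m\sum_jG_jL_j .$$

The next lemma explains the role of $\beta$.

**Lemma 5** *For all $S$, $i$ and $z$, we have $|\ell(G_S,z)-\ell(G_{S^{\setminus i}},z)|\le\beta$. Equality holds for some class and prior.*

**Proof** We obtain $G_S$ by reweighting $G_{S^{\setminus i}}$ with a function taking values in $[\kappa,1]$. A set of mass $p$ therefore keeps mass at least $\phi_\tau(p)$. By (3), the total variation distance between the two distributions is at most $\beta$. For equality, take two hypotheses with constant losses $0$ and $1$, and a prior for which the second has weight $(1+\beta)/2$ after $m-1$ examples. ■

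We can now state the main result, which is proved in Section 5.3.

**Theorem 6** *Let $m\to\infty$, let $\lambda=\lambda_m>0$ be arbitrary, and let $\delta=\delta_m\to0$ with $\ln(1/\delta)=o(m)$.*

1. *Uniformly over base classes, priors and losses in $[0,1]$, the estimator $R_{emp}+\beta/2$ has accuracy $(1+o(1))(\beta/2+\epsilon)$.*
2. *In the coordinate model, $w^*=(1+o(1))(\beta/2+\epsilon)$.*

## 4. Generalization Bounds for Relative Entropy Regularization

In this section the class, the prior, the distribution and the loss in $[0,1]$ are arbitrary. Probabilities over $(S,\theta)$ refer to drawing $S$ and then $\theta\sim G_S$.

### 4.1 An Exponential Inequality

For $u\ge0$ and $p,q\in[0,1]$, put

$$W_u(p,q)=\big(1-u(1-p)\big)^{q}\,(1+u\kappa p)^{1-q}$$

if $u(1-p)\le1$, with $0^0=1$, and put $W_u(p,q)=0$ otherwise. This function is nondecreasing in $p$ and nonincreasing in $q$.

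**Lemma 7** *For every $u\ge0$, we have $\mathbb E_S\langle W_u(p_\theta,q_\theta)^m\rangle\le1$.*

**Proof** Put $s=u/(e^\tau-1)$ and $\rho=1/(1+s)$. Define

$$a_\theta(z)=e^{-\tau r(\theta,z)},\qquad f_\theta(z)=(1+s)a_\theta(z)-s\,\mathbb E_z[a_\theta].$$

Then $\rho f_\theta+(1-\rho)\mathbb E_z[f_\theta]=a_\theta$. By convexity, $\mathbb E_z[a_\theta]\le1-p_\theta+\kappa p_\theta$. Writing $r=r(\theta,z)$, we get

$$\frac{f_\theta(z)}{a_\theta(z)}\ge1+s-s(1-p_\theta+\kappa p_\theta)e^{\tau r}.$$

The right side is concave in $r$. It equals $1+u\kappa p_\theta$ at $r=0$ and $1-u(1-p_\theta)$ at $r=1$. On the set $\Theta_u=\{\theta:u(1-p_\theta)\le1\}$, concavity and the arithmetic-geometric mean inequality thus give

$$f_\theta(z)\ge a_\theta(z)\,W_u(p_\theta,r)\ge0 .$$

Let $F(S)=\int_{\Theta_u}\prod_if_\theta(z_i)\,d\pi$. The last display shows that $F/Z\ge\langle W_u(p_\theta,q_\theta)^m\rangle$. Since $T_\rho$ acts on each factor separately,

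$$T_\rho F(S)=\int_{\Theta_u}\prod_ia_\theta(z_i)\,d\pi\le Z(S).$$

Lemma 2 completes the proof. ■

### 4.2 A Bound on the Odds of Error

The first consequence says, roughly, that the training set may be used as a test set if the odds in the resulting bound are multiplied by $e^\tau$.

**Theorem 8** *For all $m\ge1$, $\lambda>0$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$R\le U\Big(R_{emp}+\frac1m,\ \frac1m\ln\frac{m^2}\delta\Big)+\frac1m .$$

**Proof** Let $c=m^{-1}\ln(m^2/\delta)$. Fix $k\in\{0,\dots,m-1\}$, and put $q=k/m$, $x=q^+(q,c)$ and $p=U(q,c)$. For $u=(1-q/x)/(1-p)$ we have

$$1-u(1-p)=\frac qx,\qquad 1+u\kappa p=\frac{1-q}{1-x},$$

so $W_u(p,q)=e^c$. By the monotonicity of $W_u$, Lemma 7 and Markov's inequality,

$$\mathbb P_{S,\theta}\big[q_\theta\le k/m,\ p_\theta\ge U(k/m,c)\big]\le e^{-mc}.$$

Call $\theta$ exceptional if $p_\theta>U(q_\theta+1/m,c)$. In that case the event above occurs for $k=\lceil mq_\theta\rceil\le m-1$. The expected weight of the exceptional hypotheses is therefore at most $me^{-mc}=\delta/m$. With probability at least $1-\delta$ this weight is at most $1/m$, and then

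$$R\le\langle U(q_\theta+1/m,c)\rangle+1/m .$$

The result follows from the concavity of $U$. ■

### 4.3 An Additive Bound

A single value of $u$ suffices for an additive bound, which removes the logarithm of $m$. Put $\epsilon_0=\frac14\ln(1+\kappa)$.

**Lemma 9** *If $0<x\le\epsilon_0$, then $\mathbb P_{S,\theta}[p_\theta-q_\theta\ge\beta+x]\le e^{-2mx^2}$.*

The proof is in Appendix A.

**Theorem 10** *For every $\delta\in(0,1)$, we have $R\ge R_{emp}-\epsilon$ with probability at least $1-\delta$. If $\delta\ge3\sqrt m\,e^{-2m\epsilon_0^2}$, then also, with probability at least $1-\delta$,*

$$R\le R_{emp}+\beta+\epsilon+\frac1{\sqrt m}.$$

**Proof** Let $G^*$ minimize $\int p_\theta\,dG+\lambda\,\mathrm{KL}(G,\pi)$. Adding the inequalities that express the optimality of $G^*$ and of $G_S$ gives

$$R-R_{emp}\ge\int(p_\theta-q_\theta)\,dG^*.$$

Since $G^*$ does not depend on $S$, Hoeffding's inequality proves the first claim.

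For the second, let $X=p_\theta-q_\theta-\beta\le1$. Lemma 9 gives $\mathbb P[X\ge x]\le e^{-2mx^2}+e^{-2m\epsilon_0^2}$ for all $x>0$. By Jensen's inequality and integration of this tail,

$$\mathbb E_S(R-R_{emp}-\beta-\epsilon)_+\le\mathbb E(X-\epsilon)_+\le\delta\sqrt{\frac\pi{8m}}+e^{-2m\epsilon_0^2}\le\frac\delta{\sqrt m}.$$

We conclude by Markov's inequality. ■

## 5. Lower Bounds

We now work in the coordinate model. We write $P_0$ for the law of $S$ when all coordinates have the same error rate $p$. Under $P_0$ the risk equals $p$ on every sample, so every $\delta$-valid upper bound satisfies

$$P_0[B_+<p]\le\delta. \tag{5}$$

### 5.1 One Hidden Hypothesis

We first construct samples in which one coordinate takes almost all the weight, and could have either of two error rates.

**Lemma 11** *Let $I$ be a nonempty set of consecutive integers in $\{0,\dots,m\}$. Let $p,\eta\in(0,1)$ and $v\in[0,p]$. Suppose that, for all $k\in I$,*

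$$16\delta\le\eta\,|I|\,e^{-\tau(|I|-1)}\min\{b_{\phi_\tau(p)}(k),\,b_v(k)\}. \tag{6}$$

*Then there is a law $Q$ on samples such that every $\delta$-valid interval satisfies, with $Q$-probability at least $1/3$,*

$$\min_{k\in I}|R_{emp}-k/m|\le\eta,\qquad B_+\ge p,\qquad B_-\le v+\eta(p-v).$$

**Proof** Let $\bar k=\max I$ and $M=1-p+\kappa p$. We use strings of length

$$N=1+\Big\lfloor\frac{\eta e^{-\tau\bar k}}{4M^m}\Big\rfloor .$$

Under $Q$, the labels are uniform and an index $J$ is drawn uniformly from $\{1,\dots,N\}$. Coordinate $J$ makes a number of errors that is uniform in $I$, at uniformly random positions. The other coordinates err independently at rate $p$.

Let $\mathcal E$ be the event $\sum_{j\ne J}e^{-\tau L_j}\le\eta e^{-\tau\bar k}$. This sum has mean $(N-1)M^m$, so $Q[\mathcal E]\ge3/4$. On $\mathcal E$ we have $G_J\ge1-\eta$, which gives the claim about $R_{emp}$. Moreover, on $\mathcal E$ the index $J$ is the only one with $L_j\le\bar k$.

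*The upper end.* We have

$$Q[J=j,\,S]=\frac{\mathbf 1\{L_j\in I\}}{N|I|\,b_p(L_j)}\,P_0[S].$$

The identity $b_p(k)e^{-\tau k}=M^mb_{\phi_\tau(p)}(k)$ and (6) give, for $k\in I$,

$$N|I|\,b_p(k)\ge\frac\eta4|I|\,e^{-\tau(\bar k-k)}b_{\phi_\tau(p)}(k)\ge4\delta .$$

For each $S$, at most one value of $j$ is compatible with $\mathcal E$. Hence (5) yields $Q[\mathcal E,\,B_+<p]\le1/4$.

*The lower end.* Let $P_j$ be the law of $S$ when coordinate $j$ has rate $v$ and the others have rate $p$. By (6),

$$Q[J=j,\,S]=\frac{\mathbf 1\{L_j\in I\}}{N|I|\,b_v(L_j)}\,P_j[S]\le\frac{P_j[S]}{16N\delta}.$$

When $G_j\ge1-\eta$, the risk under these rates is at most $v+\eta(p-v)$. Using validity under each $P_j$ and summing over $j$, we get

$$Q[\mathcal E,\,B_->v+\eta(p-v)]\le1/16 .$$

All three claims thus hold with probability at least $3/4-1/4-1/16>1/3$. ■

**Theorem 12** *Consider the coordinate model with $m\ge2$, $\lambda>0$ and $\delta<1/(16m^2)$. Put $c=m^{-1}\ln\frac1{16m^2\delta}$. For each $k\in\{0,\dots,m-1\}$ there is a law $Q$ on samples such that every $\delta$-valid interval satisfies, with $Q$-probability at least $1/3$,*

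$$\Big|R_{emp}-\frac km\Big|\le\frac1m,\qquad B_+\ge U\Big(\frac km,c\Big),\qquad B_-\le q^-\Big(\frac km,c\Big)+\frac1m .$$

**Proof** Apply Lemma 11 with $I=\{k\}$, $\eta=1/m$, $p=U(k/m,c)$ and $v=q^-(k/m,c)$. By Lemma 1, both binomial probabilities in (6) are at least $e^{-mc}/\sqrt{2m}\ge16m\delta$. ■

In this range of $\delta$, Theorem 8 is therefore optimal at every value of the empirical error, up to shifts of order $1/m$ and a polynomial factor in $\delta$. The law $Q$ has a simple description here. One coordinate has true error rate $k/m$, and we condition on its making exactly its expected number of errors.

### 5.2 Many Hidden Hypotheses

Theorem 12 needs a polynomially small $\delta$, and its samples are obtained by conditioning. Hiding many good coordinates removes both features, because the smallest error count among them fluctuates very little.

**Theorem 13** *For every $\eta\in(0,1)$ there are $\delta_0,C>0$ with the following property. In the coordinate model, if $m\beta^2\ge C$ and $\delta\le\delta_0$, then for every $\delta$-valid upper bound there is a distribution under which*

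$$\mathbb P_S\big[B_+\ge R+(1-\eta)\beta\big]\ge1-\eta .$$

**Proof** Fix a small $a\in(0,\eta/5]$. All asymptotic statements below are for $m\beta^2\to\infty$ with $a$ fixed.

*The two error rates.* Put

$$s=\min(\tau,a^{-1/2}),\qquad\beta_s=\tanh\frac s4,\qquad k=\Big\lceil \frac{m(1-\beta_s)}2\Big\rceil,\qquad q=\frac km .$$

Since $s\ge\beta$, we have $ms^2\to\infty$. Also, $q$ stays in a compact subinterval of $(0,1)$. Let

$$v=\phi_{-as}(q),\qquad p=\phi_{-(1-a)s}(q).$$

The derivative of $\sigma\mapsto\phi_{-\sigma}(q)$ is at most $1/4$. So (3), applied to $s$, gives $p-v\ge\beta_s-1/m-as/2$. We have $\beta_s\ge\beta\tanh(a^{-1/2}/4)$, and $\tanh x\ge x/(1+x)$ gives $as\le(4a+\sqrt a)\beta_s$. Taking $a$ small and then $C$ large, we obtain

$$(1-a)(p-v)\ge(1-\eta)\beta. \tag{7}$$

*The numbers of coordinates.* Put $K=2/a^3$ and $\mu_0=a^3e^{-K}s/4$. Let $N=\lceil\mu_0/b_p(k)\rceil$ and $\mu=Nb_p(k)$. Since $b_p(k)=O(m^{-1/2})=o(s)$, we eventually have $\mu_0\le\mu\le2\mu_0$.

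Define $\alpha$ by $N\alpha\,b_v(k)=a^2s$. As $q\le v\le p$, we have $\mathrm{kl}(q,p)-\mathrm{kl}(q,v)\ge\mathrm{kl}(v,p)\ge2(p-v)^2$. By (7),

$$\alpha=\frac{a^2s}{\mu}\,\frac{b_p(k)}{b_v(k)}\le\frac{4e^K}{a}\,e^{-2m(p-v)^2}\to0 .$$

Independently for each of the $N$ coordinates, declare it *good* with probability $\alpha$ and *bad* otherwise. Give the good ones rate $v$ and the bad ones rate $p$. Let $\bar P$ be the joint law of the rates and the sample, and put $t_j=L_j-k$. By (4), the expected number of good coordinates with $t_j=t$ is $a^2s\,e^{ast}g(t)$. The expected number of bad ones is at most $\mu e^{(1-a)st}g(t)$.

*The good coordinates take most of the weight.* We use three estimates under $\bar P$.

1. The expected number of coordinates with $t_j<0$ is at most $a+\mu/((1-a)s)\le2a$. So the event $\mathcal E=\{t_j\ge0\text{ for all }j\}$ fails with probability at most $2a$.
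2. Since $K/s=o(\sqrt m)$, we eventually have $g\ge1/2$ on $[0,K/s]$. The expected number of good coordinates with $t_j$ in this range is then at least $a^2K/2=1/a$. By independence, there is none with probability at most $e^{-1/a}\le a$.
3. The sum of $e^{-st_j}$ over bad coordinates with $t_j\ge0$ has mean at most $\mu/(1-e^{-as})\le2\mu/(as)\le a^2e^{-K}$. It exceeds $ae^{-K}$ with probability at most $a$.

Thus, with probability at least $1-4a$, the event $\mathcal E$ holds and some good coordinate $j_0$ satisfies

$$\sum_{j\text{ bad}}e^{-s(t_j-t_{j_0})}\le a .$$

Each difference $t_j-t_{j_0}$ in this sum must be positive, so the inequality remains true with $\tau\ge s$ in place of $s$. The bad coordinates then have total weight at most $a$. By (7),

$$R\le p-(1-a)(p-v)\le p-(1-\eta)\beta. \tag{8}$$

*The sample does not rule out that all coordinates are bad.* The likelihood ratio of $S$ under $\bar P$ with respect to $P_0$ is

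$$\Lambda=\prod_{j=1}^N\Big(1-\alpha+\alpha\,\frac{b_v(L_j)}{b_p(L_j)}\Big).$$

Using independence, (4) and $1-3a\ge a$, we find

$$\begin{aligned}
\mathbb E_{P_0}[\Lambda^2\mathbf 1_{\mathcal E}]&\le\Big(1+\alpha^2\sum_{l=k}^m\frac{b_v(l)^2}{b_p(l)}\Big)^N\le\exp\Big(\frac{a^4s^2}{\mu}\sum_{t\ge0}e^{-(1-3a)st}\Big)\\
&\le\exp\Big(\frac{a^4s^2}{\mu_0}\cdot\frac2{as}\Big)=\exp(8e^K).
\end{aligned}$$

Take $\delta_0=a^2\exp(-8e^K)$. The Cauchy–Schwarz inequality and (5) give $\bar P[\mathcal E,\,B_+<p]\le a$. Hence (8) and $B_+\ge p$ hold together with $\bar P$-probability at least $1-5a\ge1-\eta$. The same is then true for at least one fixed choice of the rates. ■

### 5.3 Proof of Theorem 6

For the first part, we apply the bounds of Section 4 with $\delta/2$. If $\tau\le1$, the condition of Theorem 10 eventually holds, and $m^{-1/2}=o(\epsilon)$. If $\tau>1$, we use Theorem 8 for the upper end, together with

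$$U(q,c)\le q+\sqrt{c/2}+\beta,$$

which follows from Pinsker's inequality and (3). The additional terms are then $o(1)=o(\beta)$. In both cases (2) holds up to $o(\beta+\epsilon)$ with probability at least $1-\delta$.

For the second part, let an estimator have accuracy $w$, put $B_\pm=\hat R\pm w$, and fix $\eta\in(0,1/2)$. By passing to subsequences, it is enough to treat two cases.

*Case $\epsilon=o(\beta)$.* Then $m\beta^2\to\infty$ and Theorem 13 applies. Since $B_+\le R+2w$ with probability at least $1-\delta$, we get $2w\ge(1-\eta)\beta$.

*Case $\beta=O(\epsilon)$.* Then $\tau=O(\epsilon)\to0$. We apply Lemma 11 with

$$I=\{k:|k-m/2|\le\sqrt m\},\qquad v=\tfrac12-(1-\eta)\epsilon,\qquad\phi_\tau(p)=\tfrac12+(1-\eta)\epsilon .$$

For $k\in I$ and $x\in\{v,\phi_\tau(p)\}$, expansion of $\mathrm{kl}$ near $(1/2,1/2)$ gives

$$m\,\mathrm{kl}(k/m,x)=\big((1-\eta)^2+o(1)\big)\ln(1/\delta).$$

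Also $|I|\ge\sqrt m$ and $\tau|I|=O(\sqrt{\ln(1/\delta)})$. By Lemma 1, the right side of (6) is at least $\delta^{(1-\eta)^2+o(1)}$, so (6) eventually holds. Since $p-\phi_\tau(p)=(1+o(1))\beta$, we get

$$2w\ge(1-\eta)(p-v)=(1-\eta)\big(2(1-\eta)\epsilon+(1+o(1))\beta\big).$$

In both cases, letting $\eta\to0$ completes the proof. ■

### 5.4 Hypothesis Stability

Bousquet and Elisseeff (2002, Section 5.1) leave open a direct analysis of the hypothesis stability $\mathbb E_{S,z}|\ell(G_S,z)-\ell(G_{S^{\setminus i}},z)|$ of regularization algorithms. The example in Lemma 5 shows that it can equal $\beta$, but its prior is tuned to one exact pair $(m,\lambda)$. The next result shows that the order of $\beta$ persists without such tuning.

**Theorem 14** *There are absolute constants $c_0,N_0>0$ such that the following holds. In the coordinate model, take $N\ge N_0$ coordinates with error rate $1/2$. Then the hypothesis stability is at least $c_0\tau$ for all $m$ and $\lambda$ such that $\tau\le1$ and $16\ln N\le m\tau^2\le64\ln N$.*

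The proof is in Appendix B. Subject to $\tau\le1$, one distribution thus serves while $m$ varies by a factor of four, with either $\lambda$ or $\tau$ held fixed.

## 6. Discussion

The original bound for this algorithm is informative when $\lambda\gg1/\sqrt m$, and later work extended this to $\lambda\gg1/m$. Our results show that no method can go further in general. By Theorem 13 with $\eta=1/2$, once $m\beta^2$ is large, every estimator errs by more than $\beta/5$ with probability at least an absolute constant, under some distribution. In the coordinate model, the risk can therefore be estimated consistently, uniformly over distributions, if and only if $\lambda m\to\infty$. The negative half of this statement applies in particular to the leave-one-out error and to every other form of cross-validation.

These are worst-case statements about a rich base class. They leave room for data-dependent bounds to do better on small classes or favorable distributions. We have not optimized $\delta_0$, which is very small, and we do not determine the optimal constant at a fixed confidence level such as $95\%$. We also make no claim about regularization in Hilbert spaces.

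## 7. Conclusion

For relative entropy regularization with a loss in $[0,1]$, and for $\delta\to0$ with $\ln(1/\delta)=o(m)$, the shortest confidence interval for the risk that can be guaranteed over all classes, priors and distributions has asymptotic length $\beta+2\epsilon$. This is the length of the Hoeffding interval for an independent test set of size $m$, plus the uniform stability of the algorithm. The empirical error alone attains it. A natural next question is which other regularizers have this property.

## Appendix A. Proof of Lemma 9

Let $\Delta=\beta+x$. We have $\Delta<1$, because $1-\beta\ge e^{-\tau/2}>\epsilon_0$. For $u\in[0,1]$ and $p\in[\Delta,1]$, put $q=p-\Delta$ and

$$J(u,p)=\ln W_u(p,q)=q\ln(1-u+up)+(1-q)\ln(1+u\kappa p).$$

This function is continuous on the rectangle and concave in $u$.

It is also convex in $p$. To see this, put $\xi=u/(1-u+up)$ and $\zeta=u\kappa/(1+u\kappa p)$. Then $q\xi\le1$ and $0\le\zeta\le\xi/(1+\xi)$, so

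$$\frac{\partial^2J}{\partial p^2}=2\xi-q\xi^2-2\zeta-(1-q)\zeta^2\ge\Big(\frac\xi{1+\xi}\Big)^2\big[(1-q\xi)(1+\xi)+(1-q)\xi\big]\ge0 .$$

Now fix $p$, and write $y=\phi_\tau(p)$ and $t=\ln\frac{1+u\kappa p}{1-u+up}$. From $y(1-p)=(1-y)\kappa p$ we get $(1+u\kappa p)(1-y+ye^{-t})=1$. Hoeffding's lemma and (3) give

$$J(u,p)=-tq-\ln(1-y+ye^{-t})\ge t(y-q)-\frac{t^2}8\ge tx-\frac{t^2}8 .$$

As $u$ runs from $0$ to $1$, the quantity $t$ runs continuously from $0$ to $\ln(\kappa+1/p)\ge4\epsilon_0$. Some $u$ therefore gives $t=4x$, and then $J(u,p)\ge2x^2$.

By the minimax theorem for continuous concave-convex functions on a rectangle (Sion, 1958), a single $u$ satisfies $J(u,p)\ge2x^2$ for all $p\in[\Delta,1]$. Since $W_u$ is nonincreasing in $q$, the event $p_\theta-q_\theta\ge\Delta$ implies $W_u(p_\theta,q_\theta)^m\ge e^{2mx^2}$. Lemma 7 and Markov's inequality finish the proof. ■

## Appendix B. Proof of Theorem 14

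Asymptotic statements here are for $N\to\infty$, uniformly over the allowed $m$ and $\tau$. Let $n=m-1$, and let $b$ be the binomial law with parameters $n$ and $1/2$. Note that $\tau\sqrt n$ has order $\sqrt{\ln N}$.

Let $k$ be the least integer with $Nb(k)\ge\tau$. It exists and is at most $n/2$, because $b(\lfloor n/2\rfloor)$ has order $n^{-1/2}$. It exceeds $n/4$, because for $l\le n/4$,

$$Nb(l)\le e^{m/16-n/8}<m^{-1/2}\le\tau .$$

Hence $b(k)\le4b(k-1)$, and $\mu=Nb(k)$ lies in $[\tau,4\tau]$.

Put $q=k/n$. Lemma 1, with $n$ in place of $m$, gives

$$n\,\mathrm{kl}(q,1/2)=\ln N-\ln(\tau\sqrt n)+O(1)=(1+o(1))\ln N .$$

Since $(1-2q)^2/2\le\mathrm{kl}(q,1/2)\le(1-2q)^2$, we eventually have $0.1\tau\le1-2q\le0.4\tau$. Therefore $\sigma=\ln((1-q)/q)$ lies in $[0.2\tau,\,0.85\tau]$.

Let $k+t_j$ be the number of errors of coordinate $j$ on $S^{\setminus i}$. By (4), the expected number of coordinates with $t_j=t$ is $\mu e^{\sigma t}g(t)$. As $1/\tau=o(\sqrt n)$, the expected number with $0\le t_j\le1/\tau$ is at least $1/2$. The expected number with $t_j\le1/\tau$ is at most $4\tau e/(1-e^{-\sigma})\le40e$.

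By independence, the following event thus has probability at least an absolute constant: exactly two coordinates $j_1,j_2$ have $t_j\le1/\tau$, and both have $t_j\ge0$. Given this event, the sum of $e^{-\tau t_j}$ over the other coordinates has mean at most

$$2\mu\sum_{t\ge0}e^{-0.15\tau t}=O(1).$$

By Markov's inequality, there is an absolute $c_1>0$ such that, with probability at least $c_1$, two coordinates $j_1,j_2$ each have weight at least $c_1$ under $G_{S^{\setminus i}}$.

Condition on such a set $S^{\setminus i}$. With probability $1/4$, coordinate $j_1$ is right on $z_i$ and coordinate $j_2$ is wrong. Adding $z_i$ then multiplies the weight of $j_1$ by at least $1/(1-(1-\kappa)c_1)$, and so increases it by at least $c_1^2(1-\kappa)\ge c_1^2\tau/2$.

Let $d_j$ be the change in the weight of coordinate $j$. At a fresh point $z$, the change in loss is $\sum_jd_je_j$, where the $e_j$ are independent uniform bits. Conditioning on all bits except $e_{j_1}$ shows that $\mathbb E_z|\sum_jd_je_j|\ge|d_{j_1}|/2$. The hypothesis stability is therefore at least $c_1^3\tau/16$. ■

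## References

G. Aminian, Y. Bu, L. Toni, M. Rodrigues, and G. Wornell. An exact characterization of the generalization error for the Gibbs algorithm. In *NeurIPS*, 2021.

O. Bousquet and A. Elisseeff. Stability and generalization. *Journal of Machine Learning Research*, 2:499–526, 2002.

O. Bousquet, Y. Klochkov, and N. Zhivotovskiy. Sharper bounds for uniformly stable algorithms. In *COLT*, 2020.

T. Cover and J. Thomas. *Elements of Information Theory*. Wiley, second edition, 2006.

B. Derrida. Random-energy model: An exactly solvable model of disordered systems. *Physical Review B*, 24:2613–2626, 1981.

P. Dewasurendra. The sharp tail of uniform stability. arXiv:2608.24098, 2026.

C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth. Preserving statistical validity in adaptive data analysis. In *STOC*, 2015.

V. Feldman and J. Vondrák. High probability generalization bounds for uniformly stable algorithms with nearly optimal rate. In *COLT*, 2019.

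M. Gastpar, I. Nachum, J. Shafer, and T. Weinberger. Fantastic generalization measures are nowhere to be found. In *ICLR*, 2024.

Y. Ingster. Some problems of hypothesis testing leading to infinitely divisible distributions. *Mathematical Methods of Statistics*, 6:47–69, 1997.

C. Jung, K. Ligett, S. Neel, A. Roth, S. Sharifi-Malvajerdi, and M. Shenfeld. A new analysis of differential privacy's generalization guarantees. In *ITCS*, 2020.

M. Kearns and D. Ron. Algorithmic stability and sanity-check bounds for leave-one-out cross-validation. *Neural Computation*, 11(6):1427–1453, 1999.

G. Lever, F. Laviolette, and J. Shawe-Taylor. Tighter PAC-Bayes bounds through distribution-dependent priors. *Theoretical Computer Science*, 473:4–28, 2013.

Q. Liu and Z. Lu. A tight lower bound for uniformly stable algorithms. arXiv:2012.13326, 2020.

A. Maurer. Generalization of Hamiltonian algorithms. In *NeurIPS*, 2024.

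F. McSherry and K. Talwar. Mechanism design via differential privacy. In *FOCS*, 2007.

I. Nachum, R. Urbanke, and T. Weinberger. The structure of cross-validation error: Stability, covariance, and minimax limits. arXiv:2511.03554, 2025.

T. Nguyen-Cung and B. T. Nguyen. Logarithmic-free moment and generalization bounds for uniformly stable algorithms. arXiv:2608.09870, 2026.

O. Rivasplata, I. Kuzborskij, C. Szepesvári, and J. Shawe-Taylor. PAC-Bayes analysis beyond the usual bounds. In *NeurIPS*, 2020.

M. Sion. On general minimax theorems. *Pacific Journal of Mathematics*, 8:171–176, 1958.

I. Waudby-Smith and A. Ramdas. Estimating means of bounded random variables by betting. *Journal of the Royal Statistical Society, Series B*, 86:1–27, 2024.

A. Xu and M. Raginsky. Information-theoretic analysis of generalization capability of learning algorithms. In *NeurIPS*, 2017.
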